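# STOCHASTIC COMPOSITIONAL OPTIMIZATION WITH MARKOV AND ARBITRARILY DEPENDENT SAMPLES: A PATHWISE BOUND AND THE MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We minimize a convex composition $f(g(x))$ of smooth, possibly nonconvex maps from dependent noisy samples. For Markov noise, Wang and Liu (2016) bounded the error after $T$ queries by $\mathcal O(T^{-1/6})$. We give a method whose error is controlled by interval averages of the noise on every run, with no probabilistic hypothesis. If sums of $\ell$ consecutive noise terms have root mean square $\mathcal O(\ell^H)$, the expected error is of order $T^{-4(1-H)/(5-2H)}$ for $H<1/2$, $T^{-1/2}\log T$ for $H=1/2$, and $T^{-(1-H)}$ for $H>1/2$. Under Markov noise with mixing time $\tau$ it is $\mathcal O(\sqrt{\tau/T})$, even when inner and outer samples are correlated. We prove matching lower bounds for all four rates. Convergence of the objective values requires only that the noise obey the law of large numbers.

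## 1 INTRODUCTION

This paper is about the problem

$$\min_{x\in X}\{F(x)=f(g(x))\},\tag{1}$$

where $X\subset\Re^n$ is convex and compact, and $g:\Re^n\to\Re^m$ and $f:\Re^m\to\Re$ are smooth. Only the composition $F$ is assumed convex. Values of $g$ and gradients of both maps are observed with errors that are dependent over time.

Wang and Liu (2016) analyzed stochastic compositional gradient descent (SCGD) for (1). They assumed geometric decay of the conditional mean of the errors, and also of the conditional mean of the product of inner and outer errors. They proved almost sure convergence and, with different stepsizes, the rate $\mathcal O(T^{-1/6})$. They conjectured that $\mathcal O(T^{-1/4})$ is attainable.

With a different method we obtain the optimal rate $\mathcal O(T^{-1/2})$ without their second assumption. We then remove the first assumption too. Our central result is a deterministic inequality valid for every bounded noise sequence, including one chosen in response to the queries. It determines the minimax rate for each polynomial growth rate of the noise sums. This covers slowly mixing and periodic chains. It also covers negatively correlated sampling, where the rate is faster than $T^{-1/2}$.

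For independent samples, Wang, Fang, and Liu (2017) proved the rates $T^{-1/4}$ and, with extrapolation, $T^{-2/7}$. The rate $T^{-1/2}$ is known for independent samples under additional structure. Zhang and Lan (2020) impose convexity and monotonicity conditions on the individual layers. Jiang et al. (2022) evaluate a mean-square smooth sample function at two points. We use neither condition.

Problems without composition have been studied under mixing conditions by Duchi et al. (2012), Dorfman and Levy (2022), and Fort, Juditsky, and Liang (2026). Conditions on noise averages are classical in asymptotic stochastic approximation (Kushner and Clark 1978; Laruelle and Pagès 2012). Lu, Meng, and De Sa (2022) use such a condition to derive rates for ordinary stochastic gradient descent. We know of no earlier determination of the minimax rates in Theorem 2(b), even for linear $f$.

The main difficulty is that the iterates can correlate with the noise at any time scale. We therefore penalize their movement at all dyadic scales at once, and bound the correlation by a discrete version of the integration estimate of Young (1936). We also spread each batch of queries along a segment ahead of the iterate. The same Jacobian samples then serve both to track $g$ and to take an accelerated step.

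Several ingredients are borrowed. Tracking $g$ with Jacobian samples appears in Ruszczyński (2021) and Balasubramanian, Ghadimi, and Nguyen (2022). Chayti and Fakhouri (2026) combine it with Frank–Wolfe steps and obtain $T^{-1/3}$ for a known, possibly nonsmooth convex outer function. Our averaging scheme follows Lan (2012) and Cutkosky (2019), and the use of several proximal centers resembles the recursive regularization of Allen-Zhu (2018). The lower bound builds on the chain function of Nesterov (2004), its randomized form (Woodworth and Srebro 2016), and the use of noise to conceal a link of the chain (Arjevani et al. 2023).

**Notation** A prime denotes transposition, $\Pi$ is Euclidean projection, and logarithms are to base 2. We write $F^*=\min_XF$, and $D$ for the diameter of $X$. Noise is measured in the Euclidean norm of all its entries, and other matrices in the operator norm. Constants in $\mathcal O(\cdot)$ depend only on $D$, the constants of Assumption 1, and $H$ where it occurs. Unless stated otherwise, they do not depend on $n$, $m$, $\tau$ or $T$.

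## 2 SAMPLING ORACLE, ALGORITHM, AND ASSUMPTIONS

Let $Y\supseteq g(X)$ be a known closed convex set, for instance $\Re^m$. In round $t$ the method submits $(x,y)\in X\times Y$ and receives

$$g(x)+v_t,\qquad \nabla g(x)+\tilde v_t\in\Re^{n\times m},\qquad \nabla f(y)+w_t .$$

Put $\xi_t=(v_t,\tilde v_t,w_t)$, and let $\mathscr F_t$ be the history through round $t$. A query whose answer is not used is set to an arbitrary fixed point.

The method works in *passes*. A pass has parameters $N$ and $K=2^J$, both powers of two with $2\le K\le N$, and a penalty $\lambda>0$. Set

$$B=\frac NK,\qquad\gamma=\frac1K,\qquad\alpha_k=\gamma(1-\gamma)^{K-k},\qquad \pi_j=\frac1{(j+1)^2}+\frac1{(J-j+1)^2}+\frac1{J+1}\quad(0\le j\le J).$$

These weights satisfy $\sum_j\pi_j\le5$, $\pi_j\le3$, $\pi_J\ge1$ and $\pi_j\le4\pi_{j-1}$.

The *level-$j$ cells* are the $2^j$ consecutive equal parts of $\{1,\dots,K\}$. Let $c_{j,k}$ be the average of the iterates $z_i$ over the level-$j$ cell just before the one containing $k$. If there is no such cell, let $c_{j,k}=x_0$.

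---

**Algorithm 1** One Pass of the Multiscale Compositional Method

**Input:** $x_0\in X$, $N$, $K$, $\lambda$.

1. Query $x_0$ for $N$ rounds, and let $y_0$ be the average of the sampled values of $g$. Set $z_0=q_0=x_0$ and $M_0=0$.
2. For $k=1,\dots,K$, perform steps 3–5.
3. Set $q_k=(1-2\gamma)x_{k-1}+2\gamma z_{k-1}$ and $h_k=q_k-q_{k-1}$.
4. (*Batch $k$.*) For $l=1,\dots,B$, query
$$\Big(q_{k-1}+\tfrac lBh_k,\ \ \Pi_Y\big(y_{k-1}+\tfrac lBM_{k-1}'h_k\big)\Big).$$
Let $M_k$ and $p_k$ be the averages of the sampled gradients of $g$ and of $f$.
5. Update
$$y_k=y_{k-1}+M_k'h_k,$$
$$z_k=\arg\min_{z\in X}\Big\{\alpha_k\langle M_kp_k,z\rangle+\frac\lambda2\sum_{j=0}^J\frac{\pi_j2^j}{K}\|z-c_{j,k}\|^2\Big\},\tag{2}$$
$$x_k=(1-\gamma)x_{k-1}+\gamma z_k .$$

**Output:** $x_K$.

---

A pass uses $2N$ rounds, and (2) amounts to one projection onto $X$.

**Assumption 1** (Smoothness and Bounded Noise) The function $F$ is convex on $X$. The gradient $\nabla g$ is bounded and Lipschitz on $X$. The gradient $\nabla f$ is Lipschitz on $Y$ and bounded on $g(X)$. The noise satisfies $\|\xi_t\|\le\sigma$.

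It follows that $\nabla F$ has a Lipschitz constant $L\ge1$ on $X$, which we count among the constants of this assumption. We always take $\lambda=1/K$ or $\lambda=32L/K^2$. Wang and Liu state their condition on $f$ over $g(X)$, but apply it at noisy estimates that can leave this set. The set $Y$ makes that use explicit.

For rates in expectation we use one of two further assumptions.

**Assumption 2** (Markov Noise) There are numbers $\varphi(\ell)\ge0$ with $1+\sum_{\ell\ge1}\varphi(\ell)\le\tau$ such that
$$\|\mathbf E[\xi_t\mid\mathscr F_s]\|\le\sigma\varphi(t-s)$$
whenever $s<t$ and the query of round $t$ is $\mathscr F_s$-measurable.

The first half of Assumption 2(ii) of Wang and Liu, with decay factor $\rho$, implies this with $\tau$ of order $1/(1-\rho)$. Their second half, which concerns $\tilde v_tw_t$, is not needed.

**Assumption 3** (Growth of Noise Sums) For some $H\in[0,1)$ and every interval $I$ of rounds,
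$$\mathbf E\Big\|\sum_{t\in I}\xi_t\Big\|^2\le\sigma^2|I|^{2H}.$$

Assumption 3 involves no conditional expectation, stationarity or mixing. The noise may depend on the queries.

## 3 MAIN RESULTS

Our first result concerns a single pass. Let $\bar v$ be the average of $v_t$ over its first $N$ rounds. Split its last $N$ rounds into $2^j$ equal intervals and average $(\tilde v_t,w_t)$ over each. Let $\nu_j$ be the root mean square of the norms of these $2^j$ averages, and put

$$\Omega^2=\sum_{j=0}^J\frac{\nu_j^2}{2^j\pi_j}.$$

**Theorem 1** (Pathwise Error Bound) Under Assumption 1, every run of Algorithm 1 satisfies

$$F(x_K)-F^*\le\frac12\big(F(x_0)-F^*\big)+\mathcal O\Big(\lambda+\frac{\Omega^2}{\lambda}+\|\bar v\|+\frac1N\Big).$$

To obtain rates, run passes with $N=2,4,8,\dots$, starting each from the output of the previous one. Take $K$ to be the smallest power of two that is at least $\max\{2,\kappa\}$, with $\kappa$ as given below. Let $\hat x_T$ be the last output completed within $T\ge2$ rounds, or the initial point if there is none. Define

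$$r=\min\Big\{1-H,\ \frac{4(1-H)}{5-2H}\Big\},\qquad R_H(T)=\begin{cases}T^{-r},&H\ne1/2,\\ T^{-1/2}\log T,&H=1/2.\end{cases}$$

**Theorem 2** (Rates of Convergence) Suppose that Assumption 1 holds.

(a) Under Assumption 2, the choice $\kappa=\sqrt{N/\tau}$, $\lambda=1/K$ gives
$$\mathbf E[F(\hat x_T)-F^*]=\mathcal O\big(\sqrt{\tau/T}\big).$$
The choice $\kappa=\sqrt N$, $\lambda=1/K$, which uses no problem constants, gives $\mathcal O(\tau/\sqrt T)$.

(b) Under Assumption 3, the choice $\kappa=R_H(N)^{-1/2}$, $\lambda=32L/K^2$ gives
$$\mathbf E[F(\hat x_T)-F^*]=\mathcal O\big(R_H(T)\big).$$

The error is always $\mathcal O(1)$, and $\min\{1,\tau/\sqrt T\}\le\sqrt\tau\,T^{-1/4}$. So even the untuned choice improves on the bound $\mathcal O(\sqrt\tau\,T^{-1/6})$ of Wang and Liu. We make no claim about the rate of SCGD itself.

**Theorem 3** (Matching Lower Bounds) There is an absolute constant $c>0$ with the following property. Fix $T\ge2$ and any possibly randomized method that outputs $\hat x_T\in X$ after $T$ rounds.

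(a) For each $\tau\ge1$, some instance satisfying Assumptions 1 and 2 has $\mathbf E[F(\hat x_T)-F^*]\ge c\min\{1,\sqrt{\tau/T}\}$.

(b) For each $H\in[0,1)$, some instance satisfying Assumptions 1 and 3 has $\mathbf E[F(\hat x_T)-F^*]\ge cR_H(T)$.

In these instances $D$ and all constants of Assumption 1 are at most 2.

The instances in (b) have large dimension and query-dependent noise. Thus $R_H(T)$ is the exact dimension-free minimax rate. In particular, bounded noise sums allow the rate $T^{-4/5}$ and no better. The logarithm at $H=1/2$ is unavoidable under a variance bound alone, whereas the Markov assumption removes it.

**Theorem 4** (Convergence) Suppose that Assumption 1 holds.

(a) There is a method, using $L$ but no information about the noise, for which $F(\hat x_T)\to F^*$ on every run with $\frac1T\sum_{t\le T}\xi_t\to0$. Up to a factor $\mathcal O(\log^3T)$, the same method attains $\sqrt{\tau/T}$ under Assumption 2 and $R_H(T)$ under Assumption 3, for all $\tau$ and $H$.

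(b) Under Assumption 3, there is a method for which $\hat x_T$ converges almost surely to an optimal solution and $\mathbf E[F(\hat x_T)-F^*]=\mathcal O(T^{-r}\log^4T)$. Under Assumption 2 the same holds with $r=1/2$ and a constant depending on $\tau$.

In (a) all limit points are optimal, but no method can also guarantee a single limit under that hypothesis. To see this, take $g(x)=x$ on $[-1,1]$ and $f=0$, and let the outer oracle answer $(-1)^i/i$ throughout an $i$th stretch of rounds. If this stretch never ended, the answers would be those of $f(y)=(-1)^iy/i$ with finitely many errors. A long enough stretch therefore ends with $(-1)^i\hat x_T<-1/2$ with probability at least $1-2^{-i}$, and the outputs oscillate almost surely.

## 4 PROOFS OF THE MAIN RESULTS

We first prove four deterministic lemmas about one pass. They give the upper bounds. The lower bounds and the convergence theorem follow.

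### 4.1 Preliminaries

Fix an optimal solution $x^*$. If $\lambda=1/K$ and $K<32L$, then $F(x_K)-F^*=\mathcal O(1)=\mathcal O(\lambda)$, and the one-pass error bounds are trivial. We may therefore assume

$$32L/K^2\le\lambda\le32L/K.\tag{3}$$

Put $x_{-1}=z_{-1}=x_0$ and $\Delta_k=\|z_k-z_{k-1}\|$. The updates give

$$Kh_k=(1-2\gamma)(z_{k-1}-x_{k-2})+2(z_{k-1}-z_{k-2}).\tag{4}$$

In particular $h_1=0$ and $\|h_k\|\le3D/K$.

Let $G_k$, $A_k$ and $b_k$ be the averages of $\nabla F(q)$, $\nabla g(q)$ and $\nabla f(g(q))$ over the inner queries $q$ of batch $k$. Let $\zeta_k=(V_k,W_k)$ be the average of $(\tilde v_t,w_t)$ over that batch, with $\zeta_0=0$.

The first lemma shows that spreading the queries along a segment preserves acceleration.

**Lemma 1** (Descent Along Segments)
$$F(x_K)-F^*\le\frac12\big(F(x_0)-F^*\big)+\sum_{k=1}^K\alpha_k\langle G_k,z_k-x^*\rangle+\frac{8L}{K^2}\sum_{k=1}^K\Delta_k^2 .$$

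*Proof.* Fix $k$ and write $x^s=(1-s)x_{k-1}+sz_k$. We claim that each $q\in[q_{k-1},q_k]$ satisfies
$$\|q-x^s\|\le2\gamma(\Delta_k+\Delta_{k-1})\quad\text{for some }s\in[\gamma,2\gamma].$$
For $q=q_k$, take $s=2\gamma$. For $q=q_{k-1}$, take $s=\gamma/(1-\gamma)$, which gives
$$x^s-q_{k-1}=2\gamma(z_{k-1}-z_{k-2})+s(z_k-z_{k-1}).$$
The general case follows because $x^s$ is affine in $s$.

Let $F_q(x)=F(q)+\langle\nabla F(q),x-q\rangle$, so that $F_q\le F$ on $X$. By smoothness,
$$F(x^s)\le F_q(x^s)+\frac L2\|x^s-q\|^2\le(1-s)F(x_{k-1})+sF_q(z_k)+4L\gamma^2(\Delta_k^2+\Delta_{k-1}^2).$$
Also $x_k=(1-\gamma/s)x_{k-1}+(\gamma/s)x^s$ and $F_q(z_k)\le F^*+\langle\nabla F(q),z_k-x^*\rangle$. Convexity now gives
$$F(x_k)-F^*\le(1-\gamma)\big(F(x_{k-1})-F^*\big)+\gamma\langle\nabla F(q),z_k-x^*\rangle+4L\gamma^2(\Delta_k^2+\Delta_{k-1}^2).$$
Average over the queries of batch $k$, iterate over $k$, and use $(1-\gamma)^K\le1/2$. ■

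We measure the movement of $z_k$ across all scales by
$$Q=\sum_{j=0}^J\frac{\pi_j2^j}K\sum_{k=1}^K\|z_k-c_{j,k}\|^2 .$$
Since $c_{J,k}=z_{k-1}$ and $\pi_J\ge1$, we have $\sum_k\Delta_k^2\le Q$.

**Lemma 2** (Multiscale Proximal Step)
$$\sum_{k=1}^K\alpha_k\langle M_kp_k,z_k-x^*\rangle\le\frac\lambda2(5D^2-Q).$$

*Proof.* The optimality condition for (2) yields
$$\alpha_k\langle M_kp_k,z_k-x^*\rangle\le\frac\lambda2\sum_j\frac{\pi_j2^j}K\Big(\|c_{j,k}-x^*\|^2-\|z_k-x^*\|^2-\|z_k-c_{j,k}\|^2\Big).$$
Fix $j$. By Jensen's inequality, the sum of $\|c_{j,k}-x^*\|^2$ over any cell but the first is at most the sum of $\|z_k-x^*\|^2$ over the preceding cell. The first cell contributes at most $K2^{-j}D^2$. Sum over $k$ and use $\sum_j\pi_j\le5$. ■

Next we isolate the part of the gradient error that is linear in the noise. Put
$$u_k=V_kb_k+A_kW_k,\qquad S_k=\sum_{i=1}^kV_i'h_i .$$

**Lemma 3** (Gradient Error)
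$$\|M_kp_k-G_k-u_k\|=\mathcal O\big(\|\bar v\|+\|S_{k-1}\|+\|\zeta_k\|^2+\|\zeta_{k-1}\|^2+K^{-2}+N^{-1}\big).$$

*Proof.* The vector $A_i'h_i$ is a Riemann sum for $g(q_i)-g(q_{i-1})$, with error $\mathcal O(\|h_i\|^2/B)$. Since $M_i=A_i+V_i$, summing over $i<k$ gives
$$\|y_{k-1}-g(q_{k-1})\|\le\|\bar v\|+\|S_{k-1}\|+\mathcal O(1/N).$$
For $k\ge2$ and $\theta\in[0,1]$, smoothness gives $g(q_{k-1}+\theta h_k)=g(q_{k-1})+\theta A_{k-1}'h_k+\mathcal O(K^{-2})$. For $k=1$ we have $h_1=0$. As $\Pi_Y$ is nonexpansive, each outer query of batch $k$ differs from $g$ at the corresponding inner query by $\mathcal O(e_k)$, where
$$e_k=\|\bar v\|+\|S_{k-1}\|+\|V_{k-1}\|/K+K^{-2}+N^{-1}.$$
Hence $p_k=b_k+W_k+\mathcal O(e_k)$. Because $M_k$ is bounded,
$$M_kp_k=A_kb_k+u_k+V_kW_k+\mathcal O(e_k).$$
The difference $G_k-A_kb_k$ is the batch average of $(\nabla g(q)-A_k)(\nabla f(g(q))-b_k)$, which is $\mathcal O(K^{-2})$. Finally, $\|V_kW_k\|\le\|\zeta_k\|^2$ and $\|V_{k-1}\|/K\le\|\zeta_{k-1}\|^2+K^{-2}$. ■

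Combining Lemmas 1–3 with (3), $\alpha_k\le1/K$ and $\frac1K\sum_k\|\zeta_k\|^2=\nu_J^2$, we obtain

$$\begin{aligned}F(x_K)-F^*\le{}&\frac12\big(F(x_0)-F^*\big)-\frac{\lambda Q}4-\sum_k\alpha_k\langle u_k,z_k-x^*\rangle\\&+\mathcal O\Big(\lambda+\frac1N+\|\bar v\|+\nu_J^2+\frac1K\sum_k\|S_k\|\Big).\end{aligned}\tag{5}$$

It remains to bound noise sums whose coefficients depend on the noise. For a sequence $a=(a_1,\dots,a_K)$ in a normed space, let $|a|_2=(\frac1K\sum_k\|a_k\|^2)^{1/2}$. Let $d_j(a)$ be the $|\cdot|_2$-distance from $a$ to the sequences that are constant on level-$j$ cells. Define the norm
$$[a]=\max_k\|a_k\|+\Big(\sum_j\pi_j2^jd_j(a)^2\Big)^{1/2}.$$
Call a sequence $\phi$ *regular* if $\max_k\|\phi_k\|+\sum_k\|\phi_{k+1}-\phi_k\|=\mathcal O(1)$.

**Lemma 4** (Summation Against Arbitrary Noise)

(a) If the $a_k$ are linear maps, then $\|\frac1K\sum_ka_k\zeta_k\|=\mathcal O([a]\,\Omega)$.

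(b) If $\phi$ is regular, then $[\phi a]=\mathcal O([a])$ for any termwise bilinear product with $\|\phi_ka_k\|\le\|\phi_k\|\|a_k\|$. In particular $[\phi]=\mathcal O(1)$.

(c) For $i=0,1,2$, we have $[(z_{k-i}-x^*)_k]=\mathcal O(1+\sqrt Q)$.

*Proof.* Let $P_j$ replace a sequence by its averages over level-$j$ cells. It is a contraction for $|\cdot|_2$, and $|P_j\zeta|_2=\nu_j$.

(a) Put $U_j=\frac1K\sum_k(P_ja)_k(P_j\zeta)_k$. Then $U_J$ is the sum to be bounded, and $\|U_0\|\le[a]\nu_0\le\sqrt3\,[a]\Omega$. Since $P_{j-1}a$ is constant on level-$(j-1)$ cells,
$$U_j-U_{j-1}=\frac1K\sum_k(P_ja-P_{j-1}a)_k(P_j\zeta)_k .$$
The operator $P_j-P_{j-1}$ annihilates sequences constant on those cells, so $\|U_j-U_{j-1}\|\le2d_{j-1}(a)\nu_j$. By the Cauchy–Schwarz inequality and $\pi_j\le4\pi_{j-1}$, we have $\sum_{j\ge1}d_{j-1}(a)\nu_j\le\sqrt8\,[a]\Omega$.

(b) The oscillations of $\phi$ on the level-$j$ cells sum to $\mathcal O(1)$. Hence $|\phi-P_j\phi|_2=\mathcal O(2^{-j/2})$. Also $|a-P_ja|_2\le2d_j(a)$. The identity
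$$\phi a-(P_j\phi)(P_ja)=(\phi-P_j\phi)a+(P_j\phi)(a-P_ja)$$
now gives $d_j(\phi a)=\mathcal O\big(2^{-j/2}\max_k\|a_k\|+d_j(a)\big)$. Use $\sum_j\pi_j\le5$.

(c) For $i=0$, the sequence $(c_{j,k})_k$ is constant on level-$j$ cells, so $\sum_j\pi_j2^jd_j(z)^2\le Q$. Shifting by $i\le2$ changes the sequence by at most $2\sqrt{Q/K}$ in $|\cdot|_2$. The claim follows because $\sum_j\pi_j2^j\le5K$. ■

### 4.2 The Pathwise Bound and the Rates

**Proof of Theorem 1.** The linear maps $(V,W)\mapsto K\alpha_k(Vb_k+A_kW)$ are bounded and change by $\mathcal O(1/K)$ from one $k$ to the next. They therefore form a regular sequence, and Lemma 4 gives
$$\Big|\sum_k\alpha_k\langle u_k,z_k-x^*\rangle\Big|=\mathcal O\big(\Omega(1+\sqrt Q)\big).$$

The sequence $(x_{k-2}-x^*)_k$ is regular too. By (4) and Lemma 4(b)–(c), $[Kh]=\mathcal O(1+\sqrt Q)$. For each $k$ the indicator of $\{1,\dots,k\}$ is regular, so
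$$\|S_k\|=\Big\|\frac1K\sum_i\mathbf 1_{\{i\le k\}}V_i'(Kh_i)\Big\|=\mathcal O\big(\Omega(1+\sqrt Q)\big).$$

For any constant $C$ we have $C\Omega(1+\sqrt Q)\le\lambda(1+Q)/4+2C^2\Omega^2/\lambda$. Moreover, $\nu_J^2\le3K\Omega^2=\mathcal O(\Omega^2/\lambda)$ by (3). Substituting into (5) cancels $Q$ and proves the theorem. ■

**Proof of Theorem 2.** (a) Consider $\ell$ consecutive rounds whose queries are fixed before the first of them. By Assumption 2, the conditional mean of their noise sum has norm at most $\sigma\tau$. For two of these rounds $s<t$, we have $\mathbf E\langle\xi_s,\xi_t\rangle\le\sigma^2\varphi(t-s)$. The second moment of the sum is therefore at most $2\sigma^2\tau\ell$.

Step 1 and every batch are of this form. Writing $\mathbf E_k$ for expectation given the history before batch $k$, we get
$$\mathbf E\|\bar v\|^2\le\frac{2\sigma^2\tau}N,\qquad\mathbf E\|\zeta_k\|^2\le\frac{2\sigma^2\tau K}N,\qquad\|\mathbf E_k\zeta_k\|\le\frac{\sigma\tau K}N .$$
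In particular $\mathbf E\nu_J^2=\mathcal O(\tau K/N)$.

The quantities $h_k,A_k,b_k,z_{k-1}$ are determined before batch $k$. Splitting $S_k$ into a martingale and a sum of conditional means gives
$$\mathbf E\|S_k\|=\mathcal O\big(\sqrt{\tau/N}+\tau K/N\big).$$
Likewise $|\mathbf E\sum_k\alpha_k\langle u_k,z_{k-1}-x^*\rangle|=\mathcal O(\tau K/N)$. The rest of the linear term in (5) satisfies
$$\sum_k\alpha_k|\langle u_k,z_k-z_{k-1}\rangle|\le\frac{\lambda Q}4+\frac1\lambda\sum_k\alpha_k^2\|u_k\|^2,$$
and $\mathbf E\sum_k\alpha_k^2\|u_k\|^2=\mathcal O(\tau/N)$. Since $K=\mathcal O(1/\lambda)$ and $\sqrt{\tau/N}\le\lambda+\tau/(N\lambda)$, inequality (5) yields, for either choice of $\lambda$,

$$\mathbf E[F(x_K)-F^*]\le\frac12\mathbf E[F(x_0)-F^*]+\mathcal O\Big(\lambda+\frac\tau{N\lambda}\Big).\tag{6}$$

With $\kappa=\sqrt{N/\tau}$, the last term is $\mathcal O(\sqrt{\tau/N})$ when $N\ge\tau$. When $N<\tau$, the same one-pass bound holds because the error is $\mathcal O(1)$. With $\kappa=\sqrt N$, the last term is $\mathcal O(\tau/\sqrt N)$.

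(b) Put $\beta=1-H$. Assumption 3 gives $\mathbf E\|\bar v\|\le\sigma N^{-\beta}$ and

$$\mathbf E\,\Omega^2\le\sigma^2N^{-2\beta}\sum_{j=0}^J\frac{2^{j(2\beta-1)}}{\pi_j}=\begin{cases}\mathcal O(N^{-2\beta}),&H>1/2,\\ \mathcal O(N^{-2\beta}K^{2\beta-1}),&H<1/2,\\ \mathcal O((J+1)^2/N),&H=1/2.\end{cases}\tag{7}$$

The three cases use the three summands of $\pi_j$, in order.

Our $K$ is within a constant factor of $R_H(N)^{-1/2}$. For $H<1/2$ this means that $K^{2\beta+3}$ is of order $N^{2\beta}$. In every case, therefore, $\mathbf E\,\Omega^2=\mathcal O(R_H(N)^2)$, and $\lambda$ is of order $R_H(N)$. The additive term in Theorem 1 thus has expectation $\mathcal O(R_H(N))$.

In both parts we now iterate over the passes. For $0<r\le4/5$,
$$\sum_{l=0}^i2^{-(i-l)}2^{-rl}=\mathcal O(2^{-ri}),$$
and a logarithmic factor is bounded by its value in the last pass. The last completed pass has $N>T/8$, which gives the stated rates. ■

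### 4.3 Lower Bounds

**Proof of Theorem 3(a).** This is a standard two-point argument; compare Duchi et al. (2012). Let $X=[-1,1]$, let $g(x)=x$ be observed exactly, and let $f(y)=\theta y$ with $|\theta|=\frac12\min\{1,\sqrt{\tau/T}\}$.

The outer oracle returns the state $\omega_t\in\{-1,1\}$ of a Markov chain with $\omega_0=1$. In each round the state is redrawn with mean $\theta$ with probability $1/\tau$, and is otherwise unchanged. Assumption 2 holds with $\sigma=2$ and $\varphi(\ell)=(1-1/\tau)^\ell$.

Relative to $\theta=0$, the likelihood ratio of the redraw times and redrawn signs has second moment $(1+\theta^2/\tau)^T\le e^{1/4}$. Hence
$$|\mathbf E_\theta\hat x_T-\mathbf E_0\hat x_T|\le(e^{1/4}-1)^{1/2}<0.54.$$
Choose the sign of $\theta$ so that $\theta\,\mathbf E_0\hat x_T\ge0$. The expected error $\theta\,\mathbf E_\theta\hat x_T+|\theta|$ is then at least $0.46|\theta|$. ■

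**Proof of Theorem 3(b).** We take $f(y)=y$, observed exactly, and build $g$ from chains of links with a common minimizer. The noise withholds the contribution of each link and returns it later.

*Scales.* Let $N$ be the smallest power of two with $N\ge\max\{2T,16\}$, and put $\beta=1-H$. Choose a set $\mathcal K$ of powers of two as follows.

- If $H>1/2$, it contains only $2$.
- If $H<1/2$, it contains only the largest power of two not exceeding $N^{r/2}$.
- If $H=1/2$, it contains all powers of two in $[2,N^{1/4}]$.

For $K\in\mathcal K$, put $B_K=N/K$ and $\varepsilon_K=\frac1{140}K^{-1/2}B_K^{-\beta}$. When $H=1/2$, every $\varepsilon_K$ equals $N^{-1/2}/140$. When $H<1/2$, we have $\frac r2(\beta+\frac32)=\beta$. In all three cases it follows that

$$\sum_{K\in\mathcal K}4K^2\varepsilon_K\le1,\qquad\sum_{K\in\mathcal K}\varepsilon_K\ge c'R_H(T)\tag{8}$$

for an absolute constant $c'>0$.

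*The function.* Let $X$ be the unit ball of $\Re^n$, and let $e_1,\dots,e_N$ be a uniformly random orthonormal family. For $K\in\mathcal K$, split $\{1,\dots,N\}$ into consecutive intervals $I_{K,1},\dots,I_{K,K}$ of length $B_K$. Define
$$s_{K,0}=1,\qquad s_{K,k}(x)=\frac{\sqrt N}{B_K}\sum_{t\in I_{K,k}}\langle e_t,x\rangle\quad(1\le k\le K).$$
For fixed $K$, the gradients of $s_{K,1},\dots,s_{K,K}$ are orthogonal and have norm $\sqrt K$.

Let $\psi(s)=\int_0^s\min\{1,(u-\frac14)_+\}\,du$, and set
$$g_{K,k}(x)=\frac{\varepsilon_K}K\,\psi\Big(K\big(s_{K,k-1}(x)-s_{K,k}(x)\big)\Big),\qquad g=\sum_{K\in\mathcal K}\sum_{k=1}^Kg_{K,k}.$$
The function $g$ is convex and nonnegative. It vanishes, together with its gradient, at the unit vector $N^{-1/2}\sum_te_t$, where every $s_{K,k}$ equals 1. The gradient of $\sum_kg_{K,k}$ has Lipschitz constant at most $(\varepsilon_K/K)(2K^{3/2})^2=4K^2\varepsilon_K$. By (8), $\nabla g$ is 1-Lipschitz and has norm at most 2 on $X$.

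Jensen's inequality and $\psi(3/4)=1/8$ give

$$g(x)\ge\sum_K\varepsilon_K\,\psi\big(1-s_{K,K}(x)\big)\ge\frac18\sum_K\varepsilon_K\qquad\text{if }s_{K,K}(x)\le\tfrac14\text{ for all }K\in\mathcal K.\tag{9}$$

*The noise.* Write $\Phi_{K,k}=(g_{K,k},\nabla g_{K,k})$, with $\Phi_{K,K+1}=0$. On $X$ the two components have norms at most $2\varepsilon_K\sqrt K$ and $\varepsilon_K\sqrt{2K}$. Hence $\|\Phi_{K,k}\|\le\frac52\varepsilon_K\sqrt K$.

Let $x^{(t)}$ be the inner query of round $t$. For $t\in I_{K,k}$ put
$$\chi_{K,t}=\Phi_{K,k}(x^{(t)})+\Phi_{K,k+1}(x^{(t)}),$$
and put $\chi_{K,t}=0$ for $t\notin\{1,\dots,N\}$. The oracle uses the errors
$$(v_t,\tilde v_t)=\sum_{K\in\mathcal K}\big(\chi_{K,t-2B_K}-\chi_{K,t}\big).$$
Over an interval of length $\ell$, the $K$th summand telescopes to at most $4\min\{\ell,B_K\}$ terms, each of norm at most $5\varepsilon_K\sqrt K$. The noise sum therefore has norm at most
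$$\frac{\ell^H}7\sum_{K\in\mathcal K}\min\big\{(\ell/B_K)^{1-H},\ (B_K/\ell)^H\big\}\le\ell^H .$$
The last inequality is immediate when $\mathcal K$ has one element. For $H=1/2$ the sum is at most $2/(1-2^{-1/2})<7$. Assumptions 1 and 3 thus hold with $\sigma=1$ for every sequence of queries.

*What the method learns.* Consider an auxiliary oracle that omits from its answer, for each $K$ and at each time $t\in I_{K,k}$, the terms $\Phi_{K,l}(x^{(t)})$ with $l\ge k+2$. At scale $K$, its answer then consists of $\sum_{l<k}\Phi_{K,l}(x^{(t)})+\chi_{K,t-2B_K}$. This involves only the queries so far and $e_1,\dots,e_{t-1}$.

Run the method against this oracle, and write $x^{(T+1)}$ for its output. Each $x^{(t)}$ is a function of the method's random seed and $e_1,\dots,e_{t-1}$. Given these, each $e_l$ with $l\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. Thus $\mathbf E\langle e_l,x^{(t)}\rangle^2\le1/(n-N)$. Take $n=N+128N^5$. By Chebyshev's inequality and a union bound, with probability at least $1/2$,
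$$|\langle e_l,x^{(t)}\rangle|\le\frac1{8N^{3/2}}\qquad\text{for all }t\le T+1\text{ and }t\le l\le N .$$

On this event, $|s_{K,l}(x^{(t)})|\le1/(8N)$ whenever $I_{K,l}$ starts at or after $t$. In every omitted term the argument of $\psi$ is then at most $1/4$, so the term vanishes. By induction on $t$, the runs against the true and auxiliary oracles coincide.

Each $I_{K,K}$ starts after round $N/2\ge T$, so (9) applies to the output on this event. The expected error is therefore at least $\frac1{16}\sum_K\varepsilon_K$. Some fixed orthonormal family achieves this bound, and (8) completes the proof. ■

### 4.4 Pathwise and Almost Sure Convergence

**Proof of Theorem 4.** (a) Two points $x,\tilde x\in X$ can be compared in $3N$ rounds. Average $N$ sampled values of $g$ at each, and project onto $Y$ to get $y$ and $\tilde y$. Then average sampled gradients of $f$ at $N$ equally spaced points of $[y,\tilde y]$, and take the inner product with $\tilde y-y$.

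By Assumption 1, this estimates $F(\tilde x)-F(x)$ with error $\mathcal O(1/N+\delta)$, where $\delta$ is the sum of the norms of the three noise averages used. Keeping the point that appears better loses at most this error.

The method works in stages $i=1,2,\dots$. For $j=i,i-1,\dots,1$, let $N_{ij}$ be the largest power of two not exceeding $2^i/j^2$, and skip $j$ if $N_{ij}<2^j$. Otherwise run a pass from the output of stage $i-1$, with $N=N_{ij}$, $K=2^j$ and $\lambda=32L/K^2$. Compare its result with the point kept so far in this stage, if any, using $N=N_{ij}$. The last point kept is the output of the stage. Stage $i$ uses $\mathcal O(2^i)$ rounds.

Let $\mathcal E_i$ be the error of this output, and let $\delta_{il}$ be the error of the comparison at index $l$. For each $j$ not skipped, Theorem 1 gives

$$\mathcal E_i\le\frac12\mathcal E_{i-1}+\mathcal O\Big(4^{-j}+4^j\Omega_{ij}^2+\|\bar v_{ij}\|+\frac1{N_{ij}}\Big)+\sum_{l\le j}\delta_{il}.\tag{10}$$

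Fix $j$. The right side involves a bounded number of noise averages. Each is taken over an interval that ends by round $\mathcal O(2^i)$ and has length at least $c_j2^i$, for some $c_j>0$. If $\frac1T\sum_{t\le T}\xi_t\to0$, all these averages tend to zero as $i\to\infty$. Hence $\limsup_i\mathcal E_i=\mathcal O(4^{-j})$ for every $j$, and $\mathcal E_i\to0$.

For the rates, put $N'=2^i/i^2$, so that $N_{il}\ge N'/2$ for all $l\le i$. Let $R=R_H(N')$ under Assumption 3, and $R=\sqrt{\tau/N'}$ under Assumption 2. We may assume that $i$ is large and $R\le1$, since otherwise the required bound is trivial.

Choose $j\ge1$ with $2^j$ of order $R^{-1/2}$. This index is not skipped. By (6), or by Theorem 1 and (7), its pass contributes $\mathcal O(R)$ in expectation. So does each of the at most $i$ comparisons. Thus $\mathbf E\,\mathcal E_i\le\frac12\mathbf E\,\mathcal E_{i-1}+\mathcal O(iR)$. Replacing $N'$ by $2^i$ costs a factor of at most $i^2$ in $R$. Iterating as in Theorem 2 proves the claim.

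(b) We use Tikhonov regularization. Fix $x^\circ\in X$, and put $\mu_i=i^32^{-ri}$ and $F_i=F+\mu_i\|\cdot-x^\circ\|^2$. This is the composition of $x\mapsto(g(x),\|x-x^\circ\|^2)$ with $(y,s)\mapsto f(y)+\mu_is$. The added coordinate is computed exactly, and Assumption 1 holds uniformly in $i$.

In stage $i$, run $i$ consecutive passes on $F_i$ with $N=2^i$ and the parameters of Theorem 2. Let $x^i$ be the result, and put $\eta_i=F_i(x^i)-\min_XF_i$. The one-pass bounds give $\mathbf E\eta_i=\mathcal O(i2^{-ri})$. Hence $\sum_i\mathbf E\eta_i/\mu_i<\infty$, and $\eta_i/\mu_i\to0$ almost surely.

Let $x^*$ be the optimal solution nearest to $x^\circ$. Then
$$F(x^i)-F^*+\mu_i\|x^i-x^\circ\|^2\le\mu_i\|x^*-x^\circ\|^2+\eta_i .$$
Almost surely, every limit point of $(x^i)$ is therefore optimal and no farther from $x^\circ$ than $x^*$ is. It follows that $x^i\to x^*$. The same inequality gives $\mathbf E[F(x^i)-F^*]=\mathcal O(\mu_i)$. Stage $i+1$ ends by round $\mathcal O(i2^i)$, which yields the stated rate. ■

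## 5 APPLICATION IN DYNAMIC PROGRAMMING: POLICY EVALUATION WITHOUT FAST MIXING

We illustrate how the hypotheses are checked on a version of the policy evaluation example of Wang and Liu. A fixed policy generates a stationary Markov chain $(i_t)$ with bounded rewards $c(i_t)$ and bounded features $\phi(i_t)\in\Re^n$. For a discount factor $\theta$, put
$$C_t=\phi(i_t)\big(\phi(i_t)-\theta\phi(i_{t+1})\big)',\qquad d_t=c(i_t)\phi(i_t),$$
and let $C$ and $d$ be their means. Take $g(x)=d-Cx$ and $f(y)=\|y\|^2$. With indicator features, $g(x)$ is the Bellman residual weighted by the stationary probabilities. Each observed transition supplies one oracle answer.

Our upper bounds use sums of $v_t$ only over rounds with a common inner query, and here $(\tilde v_t,w_t)$ does not depend on the query. Every noise sum in the proofs is thus bounded by a multiple, depending on $X$, of the corresponding sum of $(C_t-C,d_t-d)$. There are three consequences.

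- If the chain is uniformly ergodic with mixing time $t_{\rm mix}$, Assumption 2 holds with $\tau=\mathcal O(t_{\rm mix})$. The error is $\mathcal O(\sqrt{t_{\rm mix}/T})$.
- If the lag-$\ell$ autocovariances of $(C_t,d_t)$ are $\mathcal O(\ell^{-a})$ with $0<a<1$, then $H=1-a/2$. The error is $\mathcal O(T^{-a/2})$.
- If the stationary chain is merely ergodic, and possibly periodic, the ergodic theorem and Theorem 4(a) give $F(\hat x_T)\to F^*$ almost surely.

The last two cases lie outside the geometric mixing assumption of Wang and Liu.

## 6 SUMMARY

We have bounded the error of a compositional gradient method by a multiscale norm of the realized noise. For Markov samples the method improves the rate $T^{-1/6}$ to the optimal $\sqrt{\tau/T}$ and allows correlated inner and outer errors. When noise sums grow like $\ell^H$, it attains the dimension-free minimax rate for every $H\in[0,1)$, including a necessary logarithm at $H=1/2$. One variant reaches the optimal value under the law of large numbers alone. Another has almost surely convergent iterates and the optimal rate in $T$ up to logarithmic factors.
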